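# Sufficient Conditions for Zero Local Regret around Open-Loop Equilibria of Constrained Nonlinear Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs Lipschitz feedback policies around an open-loop Nash equilibrium (OLNE) of a deterministic discrete-time game with nonlinear dynamics and nonlinear coupled constraints. For linear dynamics and tightened polyhedral constraints, Di and Lamperski stated that the gain from a local deviation at distance $\epsilon$ from the OLNE can be made $O(\epsilon^2)$. We show that this needs further hypotheses. We then assume a constraint qualification, a rank condition on the input matrices, a regular last-stage equilibrium, and a feasible direction that harms all players at each of the last two stages. Under these assumptions, and with no tightening, the gain is exactly zero in every subgame that starts before the last stage. At the last stage it is $O(\epsilon)$, and $O(\epsilon^2)$ if the last direction is tangent to the active constraints. Neither order can be improved in general. If shared constraints produce a regular curve of last-stage equilibria along which every player's cost has nonzero slope, a constraint qualification and rank conditions give an exact local feedback Nash equilibrium (FNE).

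## 1 Introduction

This paper concerns finite-horizon, discrete-time games with full information, in which players with different costs act on one system and share its constraints. An OLNE of such a game is comparatively easy to compute, but it prescribes nothing once the state leaves the nominal trajectory. We ask how close to an FNE a feasible feedback policy through the OLNE can be. Closeness is measured by the *regret*, the most that one player can gain by a local deviation.

Di and Lamperski studied this question without constraints in [2] and with constraints in [1]. Theorem 1 of [1] treats linear dynamics and polyhedral constraints. It states that the stagewise Newton policy has regret $O(\epsilon^2)$, in a partially tightened game, in every subgame that starts within $\epsilon$ of the OLNE. Nonlinear constraints are left open there.

That statement needs a correction. Its proof takes the OLNE to be a fixed point of the backward pass. However, the backward pass accounts for the reactions of the other players and an OLNE does not, a distinction that goes back to Starr and Ho [7]. Section 6.2 gives a linear-quadratic game with one linear constraint in which no policy through the OLNE has regret $O(\epsilon^2)$.

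Later work mostly computes a different trajectory. Laine et al. [3] give necessary and sufficient conditions for generalized FNEs with differentiable policies. These conditions involve derivatives whose order grows with the horizon, so their algorithm computes a quasi-equilibrium. Li et al. [4] use a similar approximation for Stackelberg games. Varga et al. [5] approximate FNEs of linear-quadratic differential games by predictive control, with a trajectory bound in the unconstrained case. Gupta et al. [6] relate local OLNEs and FNEs in zero-sum games. We know of no earlier result that gives zero regret around a prescribed OLNE for the class of games considered here.

Several ideas below come from repeated games. Benoît and Krishna [8] use multiple last-stage equilibria as threats. Radner [9], Chou and Geanakoplos [10], and Conlon [11] show that slightly suboptimal or committed play at the end can discipline earlier play. In smooth games such a punishment has a second-order cost and a first-order effect. Barlo et al. [12] code histories into rich action sets. We also borrow exact penalties [13], sliding surfaces [14], and the fact that shared constraints typically make equilibria non-isolated [15]. Our task is to realize these ideas with feasible Lipschitz functions of the physical state alone, on a full neighborhood of the trajectory.

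### 1.1 Our Contribution

All results concern local deviations in the original, untightened game.

- **Zero regret before the last stage.** Theorem 1 assumes a constraint qualification, an input rank condition, a regular last stage, and jointly harmful directions at the last two stages. It replaces $O(\epsilon^2)$ by zero in every subgame but the last. There the regret is $O(\epsilon)$, or $O(\epsilon^2)$ for a tangent direction, and both orders are sharp.
- **Zero regret at every stage.** Theorem 2 gives an exact local FNE when shared constraints yield a regular curve of last-stage equilibria with nonzero cost slopes. The slopes may have opposite signs under a stronger rank condition, which requires at least three players.
- **Long horizons.** Theorem 3 makes the neighborhoods independent of the horizon. It requires uniform bounds, a stabilizing sliding-mode gain, and a jointly harmful direction at every stage.

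### 1.2 Paper Outline

Section 2 fixes the problem and the assumptions. Section 3 treats the last stage, and Section 4 builds the policy for the earlier stages. The main results are in Section 5, examples in Section 6, and open questions in Section 7. The longer proofs are collected in Appendix A.

## 2 Problem Formulation and Solution Concepts

### 2.1 Dynamic Game Formulation

Let $N\ge2$ and $T\ge1$. At stage $k$, player $n$ chooses $u_{n,k}\in\mathbb R^{m_n}$, where $m_n\ge1$. The joint action is $u_k$, and $u_{-n,k}$ omits player $n$.

**Problem 1 (Constrained nonlinear dynamic game).** *In subgame $t$, with $x_t$ given, player $n$ minimizes*
$$J_{n,t}=\sum_{k=t}^T c_{n,k}(x_k,u_k)$$
*subject to $x_{k+1}=f_k(x_k,u_k)$ for $k<T$ and $g_k(x_k,u_k)\le0$ for $k\le T$.*

A terminal cost is absorbed into stage $T$ by composing it with the last transition.

Fix a local OLNE, that is, a feasible trajectory from which no player gains by a small feasible change of its own action sequence. Translate the coordinates at each stage so that this trajectory is zero. All data are $C^2$ near the origin. Gradients are row vectors, and derivatives written without arguments are taken at the origin.

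Let $h_k$ consist of the rows of $g_k$ that vanish at the origin. The other rows hold automatically nearby. Put
$$A_k=\partial_xf_k,\qquad B_k=\partial_uf_k,\qquad W_k=\partial_xh_k,\qquad S_k=\partial_uh_k,$$
and let $B_{n,k}$ and $S_{n,k}$ be the column blocks of player $n$. Conditions on $S_k$ are vacuous when no constraint is active. A superscript $+$ on a matrix denotes its pseudoinverse.

### 2.2 Solution Concept

A *local policy* is a family of maps $\phi_k$, defined near $0$, with $\phi_k(0)=0$ and $g_k(x,\phi_k(x))\le0$.

**Definition 1 (Local regret).** *Fix $\rho>0$. A deviation of player $n$ from $(t,x)$ is a feasible trajectory with $x_t=x$ such that, for all $k\ge t$,*
$$u_{-n,k}=\phi_{-n,k}(x_k),\qquad \|x_k\|\le\rho,\qquad\|u_{n,k}\|\le\rho .$$
*The regret $R_{n,t}(x)$ is the cost $J_{n,t}$ under $\phi$ minus the infimum of $J_{n,t}$ over all deviations.*

The game is deterministic, so this covers all feedback deviations that stay within these bounds. A regret bound is understood to hold for some fixed $\rho,\epsilon_0>0$, for all players, and for all $\|x\|\le\epsilon\le\epsilon_0$. Here $\epsilon_0$ is small enough that the closed-loop trajectory is itself a deviation, so $R_{n,t}\ge0$.

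A *local FNE* has zero regret for all $t\le T$. The conclusion of [1, Theorem 1] is $R_{n,t}=O(\epsilon^2)$ for all $t\le T$.

### 2.3 Assumptions

**Assumption 1 (Earlier stages).** *For each $k<T$, some $d$ satisfies $S_kd<0$. Each $B_{n,k}$ has full column rank, and $\operatorname{rank}B_k>\max_n m_n$.*

This holds if $S_k$ has full row rank and $B_k$ has full column rank. An active constraint on the state alone must first be moved, through the dynamics, to a stage whose action affects it.

Let $L_n=c_{n,T}+\lambda_n^\top h_T$ be player $n$'s last-stage Lagrangian.

**Assumption 2 (Regular last stage).** *The matrix $S_T$ has full row rank. There are Lipschitz maps $u^*(x)$ and $\lambda_n(x)$ near $0$, with $u^*(0)=0$, that solve*
$$\partial_{u_n}L_n=0,\qquad h_T\le0,\qquad\lambda_n\ge0,\qquad\lambda_n^\top h_T=0\qquad(n=1,\dots,N).$$
*With $I_n=\{i:\lambda_{n,i}(0)>0\}$, the nominal Hessian $\partial^2_{u_n}L_n$ is positive definite on $\{v:(S_{n,T}v)_i=0\text{ for }i\in I_n\}$.*

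For example, suppose that the nominal multipliers agree, as they do for the variational equilibria of [1]. Let $F$ be the Jacobian of $(\partial_{u_n}L_n)_n$ in $u$. If $F+F^\top\succ0$ and $S_T$ has full row rank, the linearized system has a unique solution that is Lipschitz in its right-hand side. Robinson's theorem [16] says that this property gives a Lipschitz local solution map for the nonlinear system. So Assumption 2 holds, even without strict complementarity.

Define the Lipschitz functions
$$V_n^*(x)=c_{n,T}(x,u^*(x)),\qquad Q_n(x,u)=c_{n,T-1}(x,u)+V_n^*(f_{T-1}(x,u)).$$

**Assumption 3 (Jointly harmful directions).**

*(a) Some $d_T$ satisfies $S_Td_T\le0$ and $\partial_uL_n\,d_T>0$ for all $n$.*

*(b) Some $d$ satisfies $S_{T-1}d<0$ and $Q_n(x,u+\tau d)\ge Q_n(x,u)+3\tau$ for all $n$, all small $(x,u)$ and all small $\tau\ge0$.*

If the $Q_n$ are $C^1$, the inequality in (b) amounts, after scaling $d$, to $\partial_uQ_n\,d>0$.

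The last assumption is an alternative to Assumption 3. Let $\Psi=((\partial_{u_n}L_n)_n,h_T)$, and let $D$ be its nominal Jacobian in $(u,\lambda_1,\dots,\lambda_N)$.

**Assumption 4 (A curve of last-stage equilibria).** *All entries of all $\lambda_n(0)$ are positive, and $D$ has full row rank. Some $(d_T,\nu)\in\ker D$ satisfies $\partial_uc_{n,T}\,d_T\ne0$ for every $n$. The sign of this slope is denoted by $\sigma_n$.*

## 3 Parametric Games at the Last Stage

We embed $u^*(x)$ in a family of actions with a scalar parameter $s$. The first lemma turns a solution of linearized equations into an exact solution.

**Lemma 1.** *Let $G(z,u)$ be $C^1$, with $G(0,0)=0$ and $\partial_uG$ of full row rank. Let $P$ satisfy $\partial_zG+\partial_uG\,P=0$. Then there is a $C^1$ map $w$ near $0$ with*
$$G(z,w(z))=0,\qquad w(0)=0,\qquad\partial w(0)=P,$$
*and $w(z)=Pz$ whenever $G(z,Pz)=0$. If $G$ is $C^2$, the radius of the domain and a Lipschitz constant of $\partial w$ depend only on bounds for $P$, for $(\partial_uG)^+$, and for the first two derivatives of $G$ on a given ball.*

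**Proof.** At the origin, the map $(z,\eta)\mapsto G(z,Pz+(\partial_uG)^+\eta)$ has derivative $0$ in $z$ and $I$ in $\eta$. Apply the implicit function theorem. Its contraction proof gives the stated dependence of the constants. ∎

**Lemma 2.** *Under Assumptions 2 and 3(a), scale $d_T$ so that $\partial_uL_n\,d_T\ge2$ for all $n$. There are a constant $\kappa$ and a Lipschitz map $w_T(x,s)$, feasible for small $x$ and small $s\ge0$, with $w_T(x,0)=u^*(x)$. Every small feasible $u$ with $u_{-n}=w_{-n,T}(x,s)$ satisfies*
$$c_{n,T}(x,u)\ \ge\ c_{n,T}(x,w_T(x,s))+s\lambda_n(x)^\top S_Td_T-\kappa s^2\ \ge\ V_n^*(x)+s.\tag{1}$$

**Lemma 3.** *Under Assumptions 2 and 4, there is a Lipschitz map $w_T(z)$, feasible for all small $z=(x,s)$, with $w_T(x,0)=u^*(x)$. Put $U_{n,T}(z)=c_{n,T}(x,w_T(z))$. Every small feasible $u$ with $u_{-n}=w_{-n,T}(z)$ satisfies $c_{n,T}(x,u)\ge U_{n,T}(z)$. Moreover, for some $\theta_T\ge1$ and all small $z,z'$,*
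$$s'-s\ge\theta_T\|x'-x\|\quad\Longrightarrow\quad\sigma_n\big(U_{n,T}(z')-U_{n,T}(z)\big)\ge s'-s.\tag{2}$$

Both lemmas are proved in Appendix A.1.

## 4 The Sliding Surface Method

At stage $k<T$, the players steer the next state onto a subspace $\ker C_{k+1}$. Every small unilateral deviation leaves this subspace, which raises the next value of $s$. One joint direction remains free inside the subspace, and the players use it to record the current value of $s$ in the next state.

The accumulated value is paid at stage $T-1$ by moving in the harmful direction. The last stage only has to deter deviations at stage $T-1$. Its threat is therefore never carried out when play starts earlier and follows the policy.

Let Assumptions 1–3 hold, and let $\ell>0$ be a local Lipschitz constant of all the $Q_n$.

**Algorithm 1 (Sliding surface policy).** Take $w_T$ from Lemma 2. For each $k<T$, perform steps 1–4.

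1. Choose $d_k$ with $S_kd_k<0$ such that $b_k=B_kd_k$ lies in no $\operatorname{range}B_{n,k}$. For $k<T-1$, scale it so that $\|b_k\|=1$. For $k=T-1$, take it within $1/\ell$ of the vector in Assumption 3(b).

2. Let the rows of $C_{k+1}$ be an orthonormal basis of $\operatorname{range}B_k\cap b_k^\perp$. Put
$$K_k=-(C_{k+1}B_k)^+C_{k+1}A_k,\qquad\bar A_k=A_k+B_kK_k.$$

3. Apply Lemma 1 to $G=C_{k+1}f_k(x,u)$, with $z=(x,s)$ and $P=[K_k\ \ d_k]$. Call the result $w_k$, and put $\Phi_k(z)=f_k(x,w_k(z))$.

4. Choose $\theta_k\ge\max\{1,8\|\bar A_k\|\}$ so large that, on the cone $\mathcal K_k=\{(x,s):s\ge\theta_k\|x\|\}$,
$$(W_k+S_kK_k)x+sS_kd_k\le\tfrac12sS_kd_k.\tag{3}$$
For $k=T-1$, also require $\theta_k\ge2\ell(1+\|K_k\|)$. Put
$$H_k=1+(1+\|K_k\|+\|d_k\|)\max_n\|\partial c_{n,k}\|,$$
$$\alpha_k=\tfrac12\min_n\min_{\|v\|=1}\|C_{k+1}B_{n,k}v\|,\qquad\beta_k=2\|B_k\|.$$

Set $a_0=\theta_0$, $M_0=0$, $C_0=0$, $a_T=0$ and $M_T=\ell/\alpha_{T-1}$. For $0<k<T$, set
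$$a_k=4\theta_k+3(1+H_{k-1}),\qquad M_k=\frac{(a_k+\theta_k)\beta_{k-1}+H_{k-1}}{\alpha_{k-1}}.\tag{4}$$
Return the policy
$$\phi_k(x)=w_k(x,s_k(x)),\qquad s_k(x)=a_k\|x\|+M_k\|C_kx\|.\tag{5}$$

These steps are well defined. Step 1 removes finitely many proper subspaces from a nonempty open set. The matrix $C_{k+1}B_k$ has full row rank because the rows of $C_{k+1}$ are independent and lie in $\operatorname{range}B_k$. Also, $\ker C_{k+1}\cap\operatorname{range}B_k$ is spanned by $b_k$, so each $C_{k+1}B_{n,k}$ is injective and $\alpha_k>0$. By construction,
$$C_{k+1}\Phi_k(z)=0,\qquad\partial\Phi_k(0)=[\bar A_k\ \ b_k].\tag{6}$$

Given $\ell$ and the objects in Assumptions 2 and 3, the matrices and gains use only first derivatives at adjacent stages. Computing them takes $O(T)$ operations for fixed dimensions. If $f_k$ is affine, then $w_k(x,s)=K_kx+sd_k$. Otherwise, evaluating $w_k$ requires solving the one-stage equation in Lemma 1.

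## 5 Local Feedback Equilibrium

### 5.1 Zero Regret before the Last Stage

**Theorem 1.** *Under Assumptions 1–3, (5) is a Lipschitz local policy for Problem 1, and*
$$R_{n,t}(x)=0\qquad\text{for all }n\text{ and all }t<T.$$
*At the last stage, $R_{n,T}(x)=O(\epsilon)$. If $\lambda_n(0)^\top S_Td_T=0$ for all $n$, and in particular if $S_Td_T=0$, then $R_{n,T}(x)=O(\epsilon^2)$.*

The proof is in Appendix A.2. Section 6.2 shows that the order $\epsilon$ is sharp. The next result, with Section 6.1, does the same for $\epsilon^2$.

**Proposition 1.** *Suppose that no constraint is active at stages $T-1$ and $T$, that Assumption 2 holds, and that $F$ is invertible. Put $K^*=\partial u^*(0)$ and*
$$\xi_n=\partial_uc_{n,T}\,K^*B_{n,T-1}.$$
*If $\xi_n\neq0$, then no local policy that is continuous at $0$ satisfies both $R_{n,T-1}(0)=0$ and $R_{j,T}(x)=o(\|x\|^2)$ for all $j$.*

**Proof.** A short gradient step by player $j$ shows that, for small $x$ and some $c>0$,
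$$R_{j,T}(x)\ge c\,\|\partial_{u_j}c_{j,T}(x,\phi_T(x))\|^2.$$
So all these gradients would be $o(\|x\|)$. Since $F$ is invertible, $\phi_T(x)=u^*(x)+o(\|x\|)$, and $\phi_T$ has derivative $K^*$ at $0$.

Let player $n$ play $v$ at $(T-1,0)$ and then follow $\phi$. Its cost has derivative
$$\partial_{u_n}c_{n,T-1}+\partial_xc_{n,T}B_{n,T-1}+\xi_n$$
at $v=0$. The first two terms cancel at an OLNE. Hence some small $v$ is profitable, a contradiction. ∎

### 5.2 Problems with Shared Constraints

Shared constraints can remove this obstruction, because they allow the last-stage equilibrium to be selected as a function of the state.

**Theorem 2.** *Let Assumptions 2 and 4 hold, together with one of the following.*

*(a) All signs $\sigma_n$ agree, and Assumption 1 holds.*

*(b) Both signs occur. For each $k<T$, the matrix $S_k$ has full row rank. Whenever $\sigma_n\ne\sigma_j$, the matrix $[B_{n,k}\ \ B_{j,k}]$ has full column rank and $m_n+m_j<\dim B_k(\ker S_k)$.*

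*Then the OLNE is the trajectory of a Lipschitz local FNE. That is, $R_{n,t}(x)=0$ for all $n$ and all $t\le T$.*

The proof is in Appendix A.3. Case (b) needs no jointly harmful direction at any stage. Its rank conditions hold, for example, if $N\ge3$, every $B_k$ has full column rank, and no constraint is active before stage $T$.

### 5.3 Problems with Long Horizons

The policies above may amplify disturbances, so their neighborhoods may shrink as $T$ grows. The following conditions prevent this.

**Theorem 3.** *Let Assumptions 2 and 3(a) hold, with each $V_n^*$ of class $C^1$. Let $\Gamma\ge1$ and $0<\vartheta<1$. Suppose that for each $k<T$ there are $K_k$, $C_{k+1}$ and $d_k$ of norm at most $\Gamma$ with the following properties, where $\bar A_k=A_k+B_kK_k$.*

1. *$W_k+S_kK_k=0$, $C_{k+1}\bar A_k=0$, $S_kd_k=0$ and $C_{k+1}B_kd_k=0$.*
2. *The matrix $\begin{bmatrix}S_k\\C_{k+1}B_k\end{bmatrix}$ has full row rank, and each $C_{k+1}B_{n,k}$ has full column rank. Their pseudoinverses have norm at most $\Gamma$.*
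3. *$\|\bar A_{i-1}\cdots\bar A_k\|\le\Gamma\vartheta^{i-k}$ for $k<i\le T$.*
4. *$(\partial_uc_{n,k}+p_{n,k+1}B_k)d_k\ge2$ for all $n$, where*
$$p_{n,T}=\partial V_n^*(0),\qquad p_{n,k}=\partial_xc_{n,k}+\partial_uc_{n,k}K_k+p_{n,k+1}\bar A_k.$$
5. *On the ball of radius $1/\Gamma$, the inactive constraints hold, and the first two derivatives of $f_k,g_k,c_{n,k}$ are bounded by $\Gamma$.*

*Then a Lipschitz local policy satisfies the regret bounds of Theorem 1, and its trajectories satisfy*
$$\|x_k\|\le\Gamma'\Big(\frac{1+\vartheta}{2}\Big)^{k-t}\|x_t\|.$$
*The numbers $\rho,\epsilon_0,\Gamma'$, the Lipschitz constant and the regret constants depend only on $\Gamma$, $\vartheta$ and the last-stage data. If Assumption 4 holds with equal signs, it may replace Assumption 3(a), and the policy is then a local FNE.*

The proof is in Appendix A.4.

### 5.4 Remarks on the Assumptions

For $k\in\{T-1,T\}$, add to $c_{n,k}$ a linear function $e_{n,k}u$ of the other players' actions only. This changes neither the OLNE, nor Assumptions 1 and 2, nor $D$. Under the following conditions, Assumptions 3 and 4 hold for almost every such change.

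**Proposition 2.** *Let Assumption 2 hold.*

*(i) Suppose that $u^*$ is $C^1$. For $k\in\{T-1,T\}$, suppose that $S_k$ has full row rank, and that $\ker S_k$ has dimension at least $N$ and is not contained in one player's action space. Then Assumption 3 holds, with $S_Td_T=0$, for almost every $e$.*

*(ii) Suppose that all $\lambda_n(0)$ are positive, that $D$ has full row rank, and that $\sum_n\operatorname{rank}S_{n,T}>\operatorname{rank}S_T$. Then Assumption 4 holds for almost every $e$.*

The proof is in Appendix A.5. The conditions on $S_k$ in (i) are automatic at a stage with no active constraint. The rank inequality in (ii) holds if there is a single active constraint whose gradient involves at least two players.

Theorems 1–3 use the equilibrium property of the nominal trajectory only through Assumption 2. They therefore apply to every feasible trajectory that meets their hypotheses. In the setting of Theorem 2, the local FNE property alone does not single out a trajectory.

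## 6 Examples

Both examples have two players with scalar actions, the state $x=(x^{(1)},x^{(2)})$, and $x_0=0$.

### 6.1 A Linear Quadratic Game with an Arbitrary Horizon

With $j=3-n$, let
$$x_{k+1}=\tfrac12x_k+u_k,\qquad c_{n,k}=\tfrac12(u_n-x^{(j)})^2+\tfrac12(u_j+1)^2.$$
The zero trajectory is an OLNE, and $u^*(x)=(x^{(2)},x^{(1)})$. This is also the last-stage policy of the stagewise Newton method.

Against that policy, player 1 can play $-r$ at $(T-1,0)$ and $0$ at stage $T$. Its cost changes by $r^2-r$, so the regret is positive already at $\epsilon=0$.

Theorem 3 applies with $K_k=-\frac12I$, $C_{k+1}=[1\ \ {-1}]$ and $d_k=d_T=(4,4)$. Indeed, $\bar A_k=0$, and the quantity in condition 4 is $8$ for $k=T-1$ and $2$ for $k<T-1$. We obtain zero regret for $t<T$ and regret $O(\epsilon^2)$ for $t=T$, with constants independent of $T$. Assumptions 1–3 also hold. Since $\xi_1=1$, Proposition 1 rules out regret $o(\epsilon^2)$ in all subgames for every continuous policy.

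### 6.2 A Linear Quadratic Game with One Constraint

Let $T=1$ and $x_1=x_0+u_0$. Impose $u_2\le x^{(1)}$ at stage 1, and let
$$c_{1,0}=\tfrac12(u_1+1)^2+\tfrac12u_2^2,\qquad c_{2,0}=\tfrac12\|u\|^2,$$
$$c_{1,1}=\tfrac12u_1^2+\tfrac12(u_2-2)^2,\qquad c_{2,1}=\tfrac12(u_1+1)^2+\tfrac12(u_2-1)^2.$$
The stacked own gradients of the open-loop game have the identity as their Jacobian. The zero trajectory is the variational OLNE, with common multiplier $1$.

Assumptions 1–3 hold with $u^*(x)=(0,x^{(1)})$, $\lambda_n(x)=1-x^{(1)}$, $d_T=(1,-1)$ and $d=(-4,1)$. Theorem 1 gives zero regret at stage 0 and regret $O(\epsilon)$ at stage 1.

Now take any local policy with $R_{1,0}(0)=0$. For small $r\in(0,\frac12]$, let $w=\phi_{2,1}((r,0))$. Feasibility gives $w\le r$. Player 1 may play $r$ and then $0$, so
$$r+\tfrac12r^2-2w+\tfrac12w^2\ge0.$$
If $w\ge0$, this gives $2w\le r+r^2$. Thus $w\le3r/4$ in all cases. At the state $(r,0)$, player 2 can switch from $w$ to $r$, and so
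$$R_{2,1}((r,0))\ge(r-w)\Big(1-\frac{r+w}2\Big)\ge\frac r8.$$
No local policy, continuous or not, has regret $o(\epsilon)$ in both subgames.

Regard the constraint as already tightened. Since it is active, the tightened and partially tightened games of [1] coincide. The conclusion of [1, Theorem 1] therefore fails here for every policy through the OLNE.

## 7 Conclusion and Extensions

Under Assumptions 1–3, an OLNE of a nonlinear constrained game extends to a feasible feedback policy with zero local regret before the last stage. The remaining last-stage bounds are sharp. Under the hypotheses of Theorem 2, shared constraints remove the last-stage regret as well.

The policies are generally not differentiable, and the equilibrium statements concern deterministic play and local deviations. Persistent noise is not covered. Neither is the two-player case of Theorem 2 with slopes of opposite signs.

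## A Auxiliary Proofs

Throughout, $o(1)$ denotes a quantity that tends to zero uniformly as the neighborhood of the origin shrinks.

### A.1 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Apply Lemma 1 to
$$G((x,v,s),u)=h_T(x,u)-h_T(x,v)-sS_Td_T,\qquad P(x,v,s)=v+sd_T,$$
and substitute $v=u^*(x)$. The resulting map $w_T$ is Lipschitz, is $C^1$ in $s$, and satisfies
$$w_T(x,0)=u^*(x),\qquad\partial_sw_T=d_T+o(1),\qquad h_T(x,w_T)=h_T(x,u^*(x))+sS_Td_T.\tag{7}$$
In particular, it is feasible for small $s\ge0$.

Consider the augmented Lagrangian
$$\Lambda_n(x,u)=c_{n,T}(x,u)+\lambda_n(x)^\top h_T(x,u)+\frac\mu2\sum_{i\in I_n}h_{T,i}(x,u)^2.$$
Its nominal Hessian in $u_n$ is the quadratic form
$$v^\top\partial^2_{u_n}L_n\,v+\mu\sum_{i\in I_n}(S_{n,T}v)_i^2.$$
By Assumption 2 and compactness of the unit sphere, this is positive definite for large $\mu$. Fix such a $\mu$. Then $\Lambda_n$ is uniformly strongly convex in $u_n$ near the origin. Also $\Lambda_n\le c_{n,T}$ at small feasible points, since there $h_T\le0$ and $\lambda_{n,i}+\frac\mu2h_{T,i}>0$ for $i\in I_n$.

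By complementarity, $h_{T,i}(x,u^*(x))=0$ for $i\in I_n$. Hence $\partial_{u_n}\Lambda_n$ vanishes at $(x,u^*(x))$ and is $O(s)$ at $(x,w_T(x,s))$. For $u$ as in the lemma, strong convexity and (7) give
$$c_{n,T}(x,u)\ge\Lambda_n(x,u)\ge\Lambda_n(x,w_T)-\kappa s^2\ge c_{n,T}(x,w_T)+s\lambda_n(x)^\top S_Td_T-\kappa s^2.$$
By (7), the last expression equals $V_n^*(x)+s(\partial_uL_n\,d_T+o(1))$. This is at least $V_n^*(x)+s$. ∎

**Proof of Lemma 3.** Scale $(d_T,\nu)$ so that $\sigma_n\partial_uc_{n,T}\,d_T\ge3$ for all $n$. Measuring multipliers from their nominal values, apply Lemma 1 to
$$G((x,v,l,s),(u,\lambda))=\Psi(x,u,\lambda)-\Psi(x,v,l),\qquad P(x,v,l,s)=(v+sd_T,\ l+s\nu).$$
Substitute the branch of Assumption 2 for $(v,l)$. Its multipliers are positive, so $\Psi=0$ on it. We obtain actions $w_T(x,s)$ and positive multipliers $\lambda_n(x,s)$ that solve $\Psi=0$, with $w_T(x,0)=u^*(x)$ and $\partial_sw_T=d_T+o(1)$.

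Form $\Lambda_n$ with these multipliers. As before, it is convex in $u_n$ and at most $c_{n,T}$ at small feasible points. At $w_T$, it equals $c_{n,T}$ and its gradient in $u_n$ vanishes. Hence $c_{n,T}(x,u)\ge U_{n,T}(z)$.

Finally, $\sigma_n\partial_sU_{n,T}\ge2$ near the origin. Taking $\theta_T\ge1$ to be a Lipschitz constant of all the $U_{n,T}$ in $x$ gives (2). ∎

### A.2 Proof of Theorem 1

We use the standard verification argument of dynamic programming.

**Lemma 4.** *Let $\phi$ be a continuous local policy. Suppose that functions $V_{n,k}$ satisfy*
$$c_{n,k}(x,u)+V_{n,k+1}(f_k(x,u))\ge V_{n,k}(x)\tag{8}$$
*for all small feasible $(x,u)$ with $u_{-n}=\phi_{-n,k}(x)$, where the second term is omitted for $k=T$. Suppose that equality holds when $k<T$ and $u=\phi_k(x)$. Then*
$$R_{n,t}(x)\le c_{n,T}(x_T,\phi_T(x_T))-V_{n,T}(x_T),$$
*where $x_T$ is the final closed-loop state.*

**Proof.** Choose $\rho$ so that (8) holds along all deviations. Then choose $\epsilon_0$, by continuity, so that closed-loop trajectories obey the bounds of Definition 1. Summing (8) shows that every deviation costs at least $V_{n,t}(x)$. Summing the equalities shows that the closed-loop cost is $V_{n,t}(x)+c_{n,T}(x_T,\phi_T(x_T))-V_{n,T}(x_T)$. ∎

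For $z=(x,s)$, define $U_{n,T-1}(z)=Q_n(x,w_{T-1}(z))$. For $k<T-1$, define
$$U_{n,k}(z)=c_{n,k}(x,w_k(z))+U_{n,k+1}\big(\Phi_k(z),\,a_{k+1}\|\Phi_k(z)\|\big).\tag{9}$$
The key step is that these costs increase along the cones.

**Lemma 5.** *Let $k<T$. If $z,z'$ are small, $z\in\mathcal K_k$ and $z'-z\in\mathcal K_k$, then*
$$U_{n,k}(z')-U_{n,k}(z)\ge s'-s.$$

**Proof.** Put $\delta=s'-s$, so that $\|x'-x\|\le\delta/\theta_k\le\delta$. Since $w_k$ is $C^1$,
$$w_k(z')-w_k(z)=\delta d_k+K_k(x'-x)+o(1)\delta.\tag{10}$$

Let $k=T-1$. By Assumption 3(b) and step 1 of the algorithm, the displacement $\delta d_k$ raises $Q_n$ by at least $2\delta$. The remaining displacement of $(x,u)$ changes $Q_n$ by at most
$$\ell(1+\|K_k\|)\delta/\theta_k+o(1)\delta\le\big(\tfrac12+o(1)\big)\delta.$$
This proves the claim for $k=T-1$.

Now let $k<T-1$, and assume the claim for $k+1$. Put $y=\Phi_k(z)$ and $y'=\Phi_k(z')$. By (6) and $\theta_k\ge8\|\bar A_k\|$,
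$$y=s(b_k+\eta),\qquad y'-y=\delta(b_k+\eta'),\qquad\|\eta\|,\|\eta'\|\le\tfrac14.$$
Thus $\|y'-y\|\le\frac54\delta$. Projecting $y'$ on the direction of $b_k+\eta$ gives
$$\|y'\|-\|y\|\ge\delta\,\frac{(b_k+\eta)^\top(b_k+\eta')}{\|b_k+\eta\|}\ge\delta\,\frac{7/16}{5/4}\ge\frac\delta3.\tag{11}$$

Put $\zeta=(y,a_{k+1}\|y\|)$ and $\zeta'=(y',a_{k+1}\|y'\|)$. Since $a_{k+1}\ge4\theta_{k+1}$, both $\zeta$ and $\zeta'-\zeta$ lie in $\mathcal K_{k+1}$. By induction, the second term of (9) rises by at least $a_{k+1}\delta/3\ge(1+H_k)\delta$. By (10), the first term falls by at most $H_k\delta$. ∎

**Proof of Theorem 1.** The policy is Lipschitz and vanishes at $0$. For $k<T$ we have $(x,s_k(x))\in\mathcal K_k$, so (3) gives
$$h_k(x,\phi_k(x))\le s_k(x)\big(\tfrac12S_kd_k+o(1)\big)\le0.$$
Feasibility at stage $T$ follows from Lemma 2.

Define
$$V_{n,k}(x)=U_{n,k}(x,s_k(x))\quad(k<T),\qquad V_{n,T}(x)=V_n^*(x)+s_T(x).$$
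For $k=T$, inequality (8) is (1).

For $k<T$, put $y=f_k(x,\phi_k(x))$. By (6), $C_{k+1}y=0$ and $s_{k+1}(y)=a_{k+1}\|y\|$. Hence (8) is an equality at $u=\phi_k(x)$.

Suppose instead that player $n$ adds $v$ to its action, giving the joint action $u$ and the next state $y'$. Then $y'-y=B_{n,k}v+o(1)\|v\|$, and therefore
$$\|y'-y\|\le\beta_k\|v\|,\qquad\|C_{k+1}y'\|\ge\alpha_k\|v\|.\tag{12}$$

If $k=T-1$, the left side of (8) is
$$Q_n(x,u)+M_T\|C_Ty'\|\ge V_{n,T-1}(x)+(M_T\alpha_{T-1}-\ell)\|v\|=V_{n,T-1}(x).$$

If $k<T-1$, then (4) and (12) give
$$s_{k+1}(y')-s_{k+1}(y)\ge(M_{k+1}\alpha_k-a_{k+1}\beta_k)\|v\|\ge\theta_{k+1}\|y'-y\|+H_k\|v\|.\tag{13}$$
Lemma 5 now gives $V_{n,k+1}(y')-V_{n,k+1}(y)\ge H_k\|v\|$. The stage cost falls by at most $H_k\|v\|$, so (8) holds.

If $t<T$, the final closed-loop state satisfies $C_Tx_T=0$. Then $s_T(x_T)=0$ and $\phi_T(x_T)=u^*(x_T)$, so Lemma 4 gives $R_{n,t}(x)=0$.

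If $t=T$, the first inequality in (1) gives
$$R_{n,T}(x)\le-s_T(x)\,\lambda_n(x)^\top S_Td_T+\kappa s_T(x)^2.$$
Since $s_T(x)=O(\epsilon)$ and $\lambda_n(x)=\lambda_n(0)+O(\epsilon)$, both last-stage bounds follow. ∎

### A.3 Proof of Theorem 2

Take $w_T$, $U_{n,T}$ and $\theta_T$ from Lemma 3. In both cases we set
$$\phi_k(x)=w_k(x,s_k(x)),\qquad V_{n,k}(x)=U_{n,k}(x,s_k(x))\qquad(k\le T).$$
Then (8) holds at stage $T$, and $V_{n,T}(x)=c_{n,T}(x,\phi_T(x))$. By Lemma 4, it remains to obtain feasibility and (8) for $k<T$, with equality on the policy.

**Case (a).** Changing the sign of $(d_T,\nu)$ if needed, assume that all $\sigma_n=1$. Run steps 1–4 of Algorithm 1 with stage $T-1$ treated like the earlier stages, so that $\|b_{T-1}\|=1$ and $\ell$ is not used. Use (4) also for $k=T$, and (9) also for $k=T-1$.

By (2), Lemma 5 holds at $k=T$. Its induction step then gives the lemma for all $k<T$. Feasibility follows from (3), and (12)–(13) prove (8) at every $k<T$.

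**Case (b).** Here $s$ must take both signs, and the state must reveal which of the two groups of players has deviated.

*The surfaces.* Fix $k<T$, and put $Y=B_k(\ker S_k)$ and $r=\dim Y$. For $\sigma_n\ne\sigma_j$, the space $X_{nj}=\operatorname{range}[B_{n,k}\ \ B_{j,k}]$ has dimension at most $r-1$. Choose a unit vector $b_k\in Y$ outside all the $X_{nj}$, and choose $d_k\in\ker S_k$ with $B_kd_k=b_k$.

In the quotient of the state space by $\operatorname{span}b_k$, the images of $Y$ and of the $X_{nj}$ have dimension at most $r-1$. A generic linear map from this quotient to $\mathbb R^{r-1}$ is injective on each image. We thus obtain $C_{k+1}$ such that $C_{k+1}b_k=0$, $C_{k+1}Y=\mathbb R^{r-1}$, and $C_{k+1}[B_{n,k}\ \ B_{j,k}]$ is injective whenever $\sigma_n\ne\sigma_j$.

Let $G=(h_k,C_{k+1}f_k)$. Since $S_k$ is onto and $C_{k+1}B_k$ maps $\ker S_k$ onto $\mathbb R^{r-1}$, the matrix $\partial_uG$ has full row rank. Put $K_k=-(\partial_uG)^+\partial_xG$. Lemma 1, with $P=[K_k\ \ d_k]$, gives a map $w_k$ that is feasible for all small $(x,s)$ and satisfies (6).

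*The signed penalty.* Let $Z_\pm$ be the union of the ranges of $C_{k+1}B_{n,k}$ over the players with $\sigma_n=\pm1$. Define the Lipschitz function
$$\pi_{k+1}(q)=\operatorname{dist}(q,Z_-)-\operatorname{dist}(q,Z_+).$$
The sets $Z_+$ and $Z_-$ are closed cones that meet only at $0$. So there is $\alpha_k>0$ with
$$\sigma_n\pi_{k+1}(C_{k+1}B_{n,k}v)\ge2\alpha_k\|v\|\qquad\text{for all }n,v.\tag{14}$$
Put $\theta_k=\max\{1,8\|\bar A_k\|\}$, keep the definitions of $H_k$ and $\beta_k$, and use (4) for $1\le k\le T$. Set $s_0=0$ and
$$s_{k+1}(y)=a_{k+1}b_k^\top y+M_{k+1}\pi_{k+1}(C_{k+1}y).$$
For all $k<T$, define $U_{n,k}$ by (9) with $b_k^\top\Phi_k(z)$ in place of $\|\Phi_k(z)\|$. Then (8) is an equality on the policy.

*Monotonicity.* We claim that, for all small $z,z'$ with $z'-z\in\mathcal K_k$,
$$\sigma_n\big(U_{n,k}(z')-U_{n,k}(z)\big)\ge s'-s.\tag{15}$$
For $k=T$, this is (2). For $k<T$, in the notation of Lemma 5, we have $y'-y=\delta(b_k+\eta')$ with $\|\eta'\|\le\frac14$. Thus $b_k^\top(y'-y)\ge\delta/3$, which replaces (11), and the increment $(y'-y,\ a_{k+1}b_k^\top(y'-y))$ lies in $\mathcal K_{k+1}$. By induction, the left side of (15) is at least $a_{k+1}\delta/3-H_k\delta\ge\delta$.

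*Deviations.* Let player $n$ add $v$ to its action, moving the next state from $y$ to $y'$. By (14) and Lipschitz continuity, $\sigma_n\pi_{k+1}(C_{k+1}y')\ge\alpha_k\|v\|$. As in (13),
$$\sigma_n\big(s_{k+1}(y')-s_{k+1}(y)\big)\ge\theta_{k+1}\|y'-y\|+H_k\|v\|.$$
Apply (15) at stage $k+1$ to $(y,s_{k+1}(y))$ and $(y',s_{k+1}(y'))$, in this order if $\sigma_n=1$ and in the reverse order if $\sigma_n=-1$. Either way,
$$V_{n,k+1}(y')-V_{n,k+1}(y)\ge H_k\|v\|.$$
The stage cost falls by at most $H_k\|v\|$, which proves (8). ∎

### A.4 Proof of Theorem 3

Call a quantity *uniform* if it depends only on $\Gamma$, $\vartheta$ and the last-stage data. For $k<T$, apply Lemma 1 to $G=(h_k,C_{k+1}f_k)$ with $P=[K_k\ \ d_k]$. This gives feasible maps $w_k$ that satisfy (6) and have uniformly Lipschitz derivatives on a uniform ball.

Define the norms
$$|x|_k=\max_{k\le i\le T}\vartheta^{k-i}\|\bar A_{i-1}\cdots\bar A_kx\|,$$
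where the empty product is $I$. Then $\|x\|\le|x|_k\le\Gamma\|x\|$ and $|\bar A_kx|_{k+1}\le\vartheta|x|_k$. Put $\vartheta_1=(1+\vartheta)/2$. On a uniform ball $|x|_k\le r_0$, the derivative of $\Phi_k(\cdot,0)$ has norm at most $\vartheta_1$ from $|\cdot|_k$ to $|\cdot|_{k+1}$. We may therefore define on these balls
$$Y_{n,T}=V_n^*,\qquad Y_{n,k}(x)=c_{n,k}(x,w_k(x,0))+Y_{n,k+1}(\Phi_k(x,0)).$$

We have $\partial Y_{n,k}(0)=p_{n,k}$, and these vectors are uniformly bounded by condition 3. For $r\le r_0$, let $\omega_k(r)$ be the supremum of the dual norm of $\partial Y_{n,k}(x)-p_{n,k}$ over all $n$ and $|x|_k\le r$. The chain rule gives
$$\omega_k(r)\le c\,r+\vartheta_1\omega_{k+1}(r)$$
with a uniform $c$. Hence $\omega_k(r)\le cr/(1-\vartheta_1)+\omega_T(r)$, which tends to zero uniformly as $r\to0$.

It follows that, on a uniform ball, the functions $c_{n,k}+Y_{n,k+1}\circ f_k$ have a uniform Lipschitz constant $\ell$. By condition 4, it also follows that
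$$U_{n,k}(z)=c_{n,k}(x,w_k(z))+Y_{n,k+1}(\Phi_k(z))$$
satisfies $\partial_sU_{n,k}\ge1$ on a uniform ball.

Take $w_T$ from Lemma 2. Set $s_0=0$ and $s_k(x)=2\Gamma\ell\|C_kx\|$ for $k\ge1$, and let $\phi_k(x)=w_k(x,s_k(x))$. Define $V_{n,k}$ from these $U_{n,k}$ and $s_k$ as in the proof of Theorem 1. Then
$$V_{n,k}(x)\ge Y_{n,k}(x)+s_k(x),$$
with equality when $s_k(x)=0$. So (8) is an equality on the policy for $k<T$.

On a uniform ball, a deviation $v$ gives $\|C_{k+1}y'\|\ge\|v\|/(2\Gamma)$, and thus $s_{k+1}(y')\ge\ell\|v\|$. This offsets the largest possible decrease of $c_{n,k}+Y_{n,k+1}\circ f_k$. Hence (8) holds with a uniform $\rho$, and the regret bounds follow as in Theorem 1.

The first closed-loop step is uniformly Lipschitz. After it, $s_k(x_k)=0$ and $|x_{k+1}|_{k+1}\le\vartheta_1|x_k|_k$. This gives the decay estimate and a uniform $\epsilon_0$.

Under Assumption 4 with equal signs, orient $d_T$ so that they are positive, and take $w_T$ from Lemma 3. That lemma gives $c_{n,T}(x,u)\ge U_{n,T}(x,s)\ge V_n^*(x)+s$ for $s\ge0$. The argument above is unchanged, and now $R_{n,T}=0$. ∎

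### A.5 Proof of Proposition 2

(i) Fix $k\in\{T-1,T\}$ and put $Z=\ker S_k$. Let $E_n\subset Z^*$ consist of the restrictions to $Z$ of the admissible functionals $e_{n,k}$. By hypothesis, $E_n\neq\{0\}$. Also $E_n+E_j=Z^*$ for $n\ne j$.

We can choose linearly independent elements, one from each $E_n$. To see this, take a largest independent partial choice, with span $X$, and suppose that it omits $n$. Then $E_n\subset X$. Exchange a nonzero element of $E_n$ for a suitable chosen element, say the one from $E_j$. This gives another largest choice with span $X$, which omits $j$. Hence $X\supset E_n+E_j=Z^*$, contradicting $\dim X<N\le\dim Z$.

For any fixed functionals $q_n$, some $N\times N$ minor of the family $(q_n+e_{n,k})|_Z$ is therefore a polynomial in $e$ with nonzero leading part. For almost every $e$ the family is independent, and some $d\in Z$ makes all its members positive.

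Apply this at stage $T$ with $q_n=\partial_uL_n$. Then, for each fixed last-stage perturbation, apply it at stage $T-1$ with $q_n=\partial_uQ_n$. In the second case, add a small multiple of a vector $d'$ with $S_{T-1}d'<0$, and rescale. Fubini's theorem completes the proof of (i).

(ii) Let $r=\operatorname{rank}S_T$. The kernel of $D$ has dimension $(N-1)r$. Its elements with $d=0$ are those with $S_{n,T}^\top\nu_n=0$ for all $n$. They form a space of dimension
$$Nr-\sum_n\operatorname{rank}S_{n,T}<(N-1)r.$$
So some $(d,\nu)\in\ker D$ has $d\ne0$.

If $d_{-n}=0$ for some $n$, then $S_{n,T}d_n=0$ and $\partial^2_{u_n}L_n\,d_n+S_{n,T}^\top\nu_n=0$. Hence $d_n^\top\partial^2_{u_n}L_n\,d_n=0$, which contradicts Assumption 2. Thus $d_{-n}\ne0$ for every $n$. Each slope $(\partial_uc_{n,T}+e_{n,T})d$ is then a nonconstant affine function of $e$, and is nonzero almost everywhere. ∎
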